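# Inducing Points of the Rényi Gaussian Process: A Sharp Threshold for Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask where the inducing inputs of the Rényi Gaussian process ($\mathcal{GP}$) go when its lower bound, the $\alpha$-ELBO, is maximized over them. We consider Matérn priors of non-integer smoothness $\nu$, a fixed number of inducing points, and sample size $N\to\infty$. The answer is the same for every $\alpha\in(0,1)$, and it changes at an explicit input dimension $\kappa(\nu)$. Below this threshold, the inducing inputs converge to the locations where the realized latent function is least probable under the prior, up to a weight from the input density. Above it, they collapse into groups of $\lceil\nu\rceil+1$ points with diameter $N^{-1/(2\nu+D)+o(1)}$ in dimension $D$. Collapse occurs in every dimension for $\nu=1/2$, for $D\ge3$ when $\nu=3/2$, and for $D\ge6$ when $\nu=5/2$. For $\nu<1$, the optimized predictor asymptotically uses only half of its inducing points.

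## 1. Introduction

Sparse $\mathcal{GP}$ regression summarizes a latent function by its values at $M$ inducing inputs $Z$. In variational inference (Titsias, 2009), $Z$ is a variational parameter, and it is commonly learned by maximizing the evidence lower bound (ELBO). Yue and Al Kontar (2019) replaced the Kullback–Leibler (KL) divergence by the Rényi divergence and obtained the $\alpha$-ELBO

$$
\mathcal L_\alpha(Z)=\log\mathcal N\big(y;0,\sigma^2I+(1-\alpha)K_{f,f}+\alpha Q\big)-\frac{\alpha}{2(1-\alpha)}\log\Big|I+\frac{1-\alpha}{\sigma^2}(K_{f,f}-Q)\Big|,
$$

where $Q=K_{f,Z}K_Z^{-1}K_{Z,f}$. Their convergence theory draws $Z$ from a determinantal point process, which keeps the inducing inputs apart.

It is natural to ask whether the objective itself keeps them apart. There is reason to expect so. The $\alpha$-ELBO is a true lower bound, and a new inducing point can never decrease it. For the KL bound, the same monotonicity has been used to explain why inducing inputs do not clump (Bauer et al., 2016).

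We show that the answer depends on the dimension. For a Matérn prior of smoothness $\nu$, define

$$
\kappa=\begin{cases}1+\nu,&1<\nu<2,\\[2pt] \nu(\lceil\nu\rceil+1)/2,&\text{otherwise.}\end{cases}\tag{1}
$$

If $D<\kappa$, the optimal inducing inputs converge to the maximizers of

$$
\Phi(Z)=f_Z^TK_Z^{-1}f_Z+\log|K_Z|+\frac{2\nu}{2\nu+D}\sum_{i=1}^M\log p(z_i),\tag{2}
$$

where $f$ is the latent function and $p$ is the input density. If $D>\kappa$, every near-optimal configuration collapses. The resulting gain over any fixed configuration is

$$
\frac{\alpha}{1-\alpha}\Big\lfloor\frac{M}{\lceil\nu\rceil+1}\Big\rfloor\frac{D-\kappa}{2\nu+D}\,\log N\,(1+o_P(1)).
$$

Sec. 2 fixes the setting, and Sec. 3 isolates the dependence of the bound on $Z$. The theorems are in Sec. 4, related work is in Sec. 5, and Sec. 6 concludes. Complete proofs are in the appendix.

## 2. Background

### 2.1 Notation

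The inputs $x_1,\dots,x_N$ are i.i.d. from a continuous, strictly positive density $p$ on $\mathcal X=[0,1]^D$. We observe $y_i=f(x_i)+\epsilon_i$ with independent $\mathcal N(0,\sigma^2)$ noise. The function $f$ is one draw, independent of the inputs and the noise, from the centered $\mathcal{GP}$ with Matérn covariance $k(x-x')$. Its spectral density is proportional to $(\rho^2+|\xi|^2)^{-s}$, where $s=\nu+D/2$ and $\nu>0$ is not an integer. The kernel, $\sigma^2$, $M$ and $\alpha\in(0,1)$ are fixed as $N\to\infty$.

Let $\mathcal Z_M$ be the set of $M$-tuples of distinct points of $\mathcal X$. For $Z\in\mathcal Z_M$, we write $K_Z$ for the kernel matrix, $g_Z$ for the values of a function $g$, and $\operatorname{sep}(Z)$ for the minimum of $1$ and all pairwise distances. We use

$$
\beta=1-\alpha,\quad m=\lfloor\nu\rfloor,\quad n=m+2,\quad b=\lfloor M/n\rfloor,\quad h=N^{-1/(2\nu+D)},\quad L=\log(1/h).
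$$

The length $h$ is the finest scale at which the data resolve $f$.

### 2.2 Review on the Rényi Gaussian Process

The $\alpha$-ELBO is the variational Rényi bound of Li and Turner (2016), optimized over the law of the inducing variables. With $\Xi=\sigma^2I+\beta K_{f,f}+\alpha Q$, the predictive mean of Yue and Al Kontar is

$$\hat f(x)=K_{x,Z}K_Z^{-1}K_{Z,f}\,\Xi^{-1}y.$$

We write $Q_Z(x,x')=K_{x,Z}K_Z^{-1}K_{Z,x'}$ for the Nyström kernel and $I_Zg(x)=K_{x,Z}K_Z^{-1}g_Z$ for the kernel interpolant of $g$.

## 3. The $\alpha$-ELBO as a Function of the Inducing Inputs

### 3.1 A Dual Form

Let $\bar f$ and $\Sigma$ be the mean and covariance of the *tempered posterior*, that is, the exact $\mathcal{GP}$ posterior computed with noise variance $\sigma^2/\beta$. Put $G_Z=K_Z-\alpha\Sigma_Z$ and $F_N(Z)=\bar f_Z^TG_Z^{-1}\bar f_Z$.

**Lemma 1.** *We have $\hat f(x)=K_{x,Z}G_Z^{-1}\bar f_Z$ and $\mathcal L_\alpha(Z)=\mathcal L_\alpha(\emptyset)+\frac{\alpha}{2\beta}J_N(Z)$, where*

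$$
J_N(Z)=F_N(Z)+\log\frac{|K_Z|}{|\Sigma_Z|}-\frac\beta\alpha\log\frac{|G_Z|}{|\beta K_Z|}.
$$

*Proof.* Let $S=K_{f,f}+\sigma^2I/\beta$. Then $\Xi=\beta S+\alpha Q$, $\bar f_Z=K_{Z,f}S^{-1}y$ and $K_{Z,f}S^{-1}K_{f,Z}=K_Z-\Sigma_Z$. The Woodbury identity and the determinant lemma give

$$
\Xi^{-1}=\tfrac1\beta S^{-1}-\tfrac\alpha\beta S^{-1}K_{f,Z}G_Z^{-1}K_{Z,f}S^{-1},\qquad
|\Xi|=|\beta S|\frac{|G_Z|}{|\beta K_Z|},\qquad |S-Q|=|S|\frac{|\Sigma_Z|}{|K_Z|}.
$$

Substitute these into the definitions of $\mathcal L_\alpha$ and $\hat f$. ∎

The quantity $J_N/2$ is the Rényi divergence of order $1/\beta$ of the tempered posterior of $f_Z$ from its prior. By data processing, adding an inducing point never decreases $\mathcal L_\alpha$.

### 3.2 Fit and Cost

Define the *cost* $\Delta(Z)=\frac12\log(|K_{Z/h}|/|K_Z|)$. Since $\beta K_Z\preceq G_Z\preceq K_Z$, Lemma 5(a) below shows that, with probability tending to one and uniformly in $Z$,

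$$
J_N(Z)=2\nu ML+F_N(Z)-2\Delta(Z)+O(1).\tag{3}
$$

The following heuristic explains the threshold. A group of diameter $r\ge h$ can measure a standardized finite difference of $f$. It has about $r^{-D}$ nearly independent positions, and the best position contributes about $2D\log(1/r)$ to $F_N$. The cheapest group that can measure such a difference adds $2\kappa\log(1/r)$ to $2\Delta$. Shrinking the group therefore pays when $D>\kappa$. The main difficulty is to show that no other geometry, at one scale or at many, does better.

## 4. Theoretical Properties

### 4.1 Collapse Above the Threshold

**Theorem 2.** *For every fixed $Z_0\in\mathcal Z_M$,*

$$
\frac{\sup_{Z\in\mathcal Z_M}\mathcal L_\alpha(Z)-\mathcal L_\alpha(Z_0)}{\log N}\ \xrightarrow{P}\ \frac{\alpha}{1-\alpha}\cdot\frac{b\,(D-\kappa)_+}{2\nu+D}.
$$

*Suppose that $D>\kappa$, $M\ge n$, and $\mathcal L_\alpha(\hat Z_N)\ge\sup\mathcal L_\alpha-o_P(\log N)$. Then for every $\eta>0$, with probability tending to one, $\hat Z_N$ contains $b$ disjoint groups of $n$ points. Each group has diameter in $[h^{1+\eta},h^{1-\eta}]$, and different groups are at distance at least $h^\eta$.*

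*Outline.* A functional supported on $Z$ has a bounded number of large wavelet coefficients. Each large coefficient at a fine scale forces a Hankel matrix of rank $n$, which bounds the cost from below. A union bound controls the fit, and groups placed on a bent curve attain the resulting estimate. See Secs. 9 and 10.

### 4.2 Convergence Below the Threshold

**Theorem 3.** *Suppose that $D<\kappa$ or $M<n$. Almost surely, $\Phi$ attains its maximum on $\mathcal Z_M$. If $\mathcal L_\alpha(\hat Z_N)\ge\sup\mathcal L_\alpha-o_P(1)$, then*

$$\operatorname{dist}(\hat Z_N,\arg\max\Phi)\xrightarrow{P}0,$$

*and $1/\operatorname{sep}(\hat Z_N)=O_P(1)$.*

*Outline.* The estimates behind Theorem 2 confine $\hat Z_N$ to separated configurations. On these, $\Sigma_Z$ is asymptotically diagonal. See Secs. 8 and 10.

The first two terms of $\Phi$ equal $-2\log\mathcal N(f_Z;0,K_Z)$ up to a constant. For uniform inputs, the bound thus selects the $M$ locations at which the true function is most surprising under the prior. Neither $\alpha$ nor $\sigma^2$ affects the limit.

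### 4.3 Consequences

#### 4.3.1 Non-differentiable Kernels

For $\nu<1$ we have $\kappa=\nu<D$, so the inducing points pair up in every dimension. The second member of a pair contributes nothing to the limiting prediction.

**Corollary 4.** *Let $\nu<1$, let $M$ be even, and let $\hat Z_N$ be as in Theorem 2. Let $Z'_N$ contain one point from each pair. Then*

$$
\sup_{\mathcal X}|\hat f-I_{Z_N'}f|\xrightarrow{P}0,\qquad \sup_{\mathcal X\times\mathcal X}|Q_{\hat Z_N}-Q_{Z_N'}|\xrightarrow{P}0 .
$$

In contrast, a fixed configuration $Z_0$ gives $\hat f\to I_{Z_0}f$, which interpolates $f$ at all $M$ points.

#### 4.3.2 Differentiable Kernels

Table 1 lists the regimes of the usual kernels. For $\nu>2$, the extremal groups are curved. Equally spaced collinear points have cost exponent $1+2+\dots+m+\nu$, which exceeds $\kappa$. For $\nu=7/2$, they would wrongly predict no collapse in dimension 9.

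**Table 1.** Behavior of the optimal inducing inputs when $M\ge n$.

| $\nu$ | Group size $n$ | $\kappa$ | Convergence | Collapse |
|---|---|---|---|---|
| 1/2 | 2 | 1/2 | never | $D\ge1$ |
| 3/2 | 3 | 5/2 | $D\le2$ | $D\ge3$ |
| 5/2 | 4 | 5 | $D\le4$ | $D\ge6$ |
| 7/2 | 5 | 35/4 | $D\le8$ | $D\ge9$ |

## 5. Related Work

Three lines of work bear on these results.

**First**, optimized inducing inputs have been studied empirically. The closest work is Bauer et al. (2016). They show that the FITC objective of Snelson and Ghahramani (2006) favors duplicated inputs, and that exact duplicates cannot help the KL bound. Theorem 2 exhibits a different mechanism, under which near-duplicates are optimal for a monotone lower bound. Terenin et al. (2024) impose a minimum separation for numerical stability. Above the threshold, any fixed separation excludes all near-maximizers of the $\alpha$-ELBO.

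**Second**, convergence theory bounds the divergence to the posterior or counts the inducing variables required (Burt et al., 2019, 2020; Yue and Al Kontar, 2019; Nieman et al., 2022; Xun, 2026). We know of no earlier result that locates the maximizers of the $\alpha$-ELBO or identifies the threshold (1).

**Third**, several ideas in the proofs are classical. The divergence form of Lemma 1 is a Gaussian instance of Sibson's (1969) identity. The gain from searching over positions underlies Lévy's modulus of continuity and the fast points of Orey and Taylor (1974). Balancing this gain against a penalty on scale is familiar from multiscale testing (Dümbgen and Spokoiny, 2001). Hankel ranks are the standard way to count atoms in moment problems. Barthelmé and Usevich (2021) find the order of $|K_Z|$ for a shrinking configuration of fixed shape. Our cost bound must hold for all shapes, including those that degenerate as they shrink.

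## 6. Conclusion

For $0<\alpha<1$, maximizing the $\alpha$-ELBO sends the inducing inputs to atypical parts of the sample path. When $D>\kappa$, they collapse in order to measure its local roughness.

At $D=\kappa$, we prove only that the gain is $o_P(\log N)$, and we do not decide whether collapse occurs. The results concern near-global maximizers, which a gradient method may not find. They do not cover integer $\nu$, growing $M$, learned hyperparameters, or the KL case $\alpha=1$.

---

# Appendix

Sec. 7 lists the standard facts that we use. Sec. 8 treats the tempered posterior, Sec. 9 contains the deterministic estimates, and Sec. 10 proves the main results.

## 7. Properties of the Matérn Space

Constants $c,C>0$ never depend on $N$ or $Z$. Put

$$\nu_1=\min(\nu,1),\qquad \theta=\min(\nu-m,\ m+1-\nu)\le\tfrac12.$$

Fix a smooth cutoff $\chi$ that equals $1$ on the ball $\mathbb B(0,1/2)$ and $0$ outside $\mathbb B(0,3/4)$. Let $T_zg$ be the Taylor polynomial of $g$ of degree $m$ at $z$.

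The reproducing kernel Hilbert space $H$ of $k$ is $H^s(\mathbb R^D)$, with $\|g\|_H^2=c\int(\rho^2+|\xi|^2)^s|\hat g|^2$. The dual norm is written $\|\mu\|$. For $\mu=\sum_iw_i\delta_{z_i}$, we have $\|\mu\|^2=w^TK_Zw$.

**(F1)** The space $H$ is an algebra, it embeds in the Hölder space $C^\nu$, and $\|t^\nu g(\cdot/t)\|_H\le\|g\|_H$ for $t\le1$. The kernel is Hölder of order $\min(2\nu,1)$, and $k(0)-k(x)\asymp\min(|x|,1)^{2\nu_1}$. On bounded sets, $|\partial^\gamma k(x)|\le C|x|^{2\nu-|\gamma|}$ for $|\gamma|=2m+2$.

**(F2)** (Stein, 1970, Ch. VI, and interpolation.) There is a linear operator $E$ with $Eg=g$ on $\mathcal X$, $\|Eg\|_H\le C\|g\|_H$ and $\|Eg\|_{L^2(\mathbb R^D)}\le C\|g\|_{L^2(\mathcal X)}$.

**(F3)** (Whitney's extension theorem; Stein, 1970, Ch. VI.) Suppose that $|\partial^\gamma g(z)|\le A$ and $|\partial^\gamma(g-T_{z'}g)(z)|\le A|z-z'|^{\nu-|\gamma|}$ for all $z,z'\in Z$ and $|\gamma|\le m$. Then $g$ agrees on $Z$ with a function of $C^\nu$ norm at most $CA$.

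**(F4)** (Meyer, 1992.) Sufficiently regular compactly supported wavelets give a Riesz basis of $H$,

$$e_\lambda=r_\lambda^\nu\,\psi_\lambda\big((\cdot-x_\lambda)/r_\lambda\big),\qquad r_\lambda=2^{-j_\lambda},\quad j_\lambda\ge0,\quad x_\lambda\in r_\lambda\mathbb Z^D.$$

Here $\psi_\lambda$ ranges over finitely many $C^{m+1}$ functions. The dual basis satisfies $\|e^*_\lambda\|_{H^t}\le Cr_\lambda^{-t-s}$ for $-2s\le t\le0$.

**(F5)** (Rudelson and Vershynin, 2007, Theorem 3.1.) Let $Y_i$ be i.i.d. vectors with $|Y_1|\le A$ and $\|\mathbb E\,Y_1\otimes Y_1\|\le1$. Then

$$\mathbb E\Big\|\frac1N\sum_{i=1}^NY_i\otimes Y_i-\mathbb E\,Y_1\otimes Y_1\Big\|\le CA\sqrt{\log N/N}$$

whenever the right side is below $1$. The constant is absolute, so the bound extends to separable Hilbert spaces by projection.

## 8. The Tempered Posterior

For $\mu\in H^*$, let $\Sigma(\mu)$ be its tempered posterior variance, and put $W(\mu)=\|\mu\|^2-\Sigma(\mu)$. Let $\varrho_N=h^{\nu/2}$.

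**Lemma 5.** *There are events $\Omega_N$, depending only on the inputs, with $\mathbb P(\Omega_N)\to1$, on which the following hold.*

*(a) $ch^{2\nu}K_{Z/h}\preceq\Sigma_Z\preceq Ch^{2\nu}K_{Z/h}$ for all finite $Z\subset\mathcal X$.*

*(b) $W(e_\lambda^*)\le\omega_\lambda^2:=C\min\{1,\ \varrho_N+(r_\lambda/h)^{2s},\ Nr_\lambda^\nu\}$.*

*(c) Given the inputs, $\operatorname{Var}\mu(\bar f)\le W(\mu)$ and $\operatorname{Var}(\mu(\bar f)-\mu(f))\le\Sigma(\mu)$. Moreover, $\sup_{\mathcal X}|\bar f-f|=O_P(h^\nu\sqrt L)$.*

*Proof.* Let

$$\mathcal A_N(g)=\|g\|_H^2+\frac\beta{\sigma^2}\sum_ig(x_i)^2,\qquad \mathcal A(g)=\mathbb E\,\mathcal A_N(g).$$

Then $\Sigma(\mu)=\sup_g\mu(g)^2/\mathcal A_N(g)$. Since $N=h^{-2s}$,

$$h^{-2\nu}\|g(h\,\cdot)\|_H^2\asymp\|g\|_H^2+N\|g\|^2_{L^2(\mathbb R^D)}.$$

This is at least $c\mathcal A(g)$. If $g$ is replaced by $Eg$, it is at most $C\mathcal A(g)$. Hence (a) holds for the covariance defined by $\mathcal A$.

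In particular, the representer $\phi_x$ of $\delta_x$ in $(H,\mathcal A)$ has norm at most $Ch^\nu$. Applying (F5) to $\sqrt{\beta N}\phi_{x_i}/\sigma$ gives

$$\mathbb E\sup_g|\mathcal A_N(g)/\mathcal A(g)-1|\le Ch^\nu\sqrt{\log N}.$$

Let $\Omega_N$ be the event that this supremum is at most $\varrho_N$. Part (a) follows.

For (b), let $v\in H$ represent $\mu=e_\lambda^*$. From $\Sigma(\mu)\ge2\mu(v)-\mathcal A_N(v)$ we get

$$
W(\mu)\le\frac\beta{\sigma^2}\sum_iv(x_i)^2\le\min\big\{CN\|v\|_\infty^2,\ \varrho_N\|v\|_H^2+CN\|v\|_{L^2}^2\big\}.
$$

By (F4), $\|v\|_H\le C$, $\|v\|_{L^2}\le Cr_\lambda^s$ and $\|v\|_\infty\le C\|v\|_{H^{s-\nu/2}}\le Cr_\lambda^{\nu/2}$. Also $W(\mu)\le\|\mu\|^2\le C$.

The variance bounds in (c) are equalities if the true noise variance is $\sigma^2/\beta$, and reducing the noise reduces both variances. Thus $\bar f-f$ has pointwise variance at most $Ch^{2\nu}$ and increment variance at most $C|x-x'|^{2\nu_1}$. Dudley's entropy bound gives the last claim. ∎

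From now on we work on $\Omega_N$. Define $\|g\|_\circ=\lim_{t\to0}\|t^\nu g(\cdot/t)\|_H$, the homogeneous Sobolev norm, and

$$\Gamma(q)=\sup\{g(0)^2:\ g\in H,\ \|g\|_\circ^2+\beta q\|g\|_{L^2}^2/\sigma^2\le1\}.$$

By scaling, $\Gamma(q)=\Gamma(1)q^{-\nu/s}$, and $0<\Gamma(1)<\infty$.

**Lemma 6.** *If $Z_N\to Z$ in $\mathcal Z_M$, then $\liminf h^{-2\nu M}|\Sigma_{Z_N}|\ge\prod_i\Gamma(p(z_i))$. If all points of $Z$ are interior to $\mathcal X$, then $h^{-2\nu M}|\Sigma_Z|\to\prod_i\Gamma(p(z_i))$.*

*Proof.* We may replace $\mathcal A_N$ by $\mathcal A$. Choose $g_i\in C_c^\infty$ nearly optimal for $\Gamma(p(z_i))$, and consider the functions $h^\nu g_i((\cdot-z_{N,i})/h)$. Their supports are eventually disjoint, and their mutual $H$ inner products tend to zero by the Riemann–Lebesgue lemma. Their Gram matrix for $\mathcal A$ is therefore at most $(1+o(1))I$. Their matrix of values on $Z_N$ is $\operatorname{diag}(h^\nu g_i(0))$. This gives the lower bound.

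For the upper bound, by Hadamard's inequality it suffices to treat one interior point $z$. Let $\mathcal A(g_N)\le1$ and $u_N=h^{-\nu}g_N(z+h\,\cdot)$. The same rescaling of $Eg_N$ is bounded in $H$, and it eventually equals $u_N$ on any fixed ball. So every subsequence has a further subsequence converging locally uniformly to some $u\in H$.

Fatou's lemma gives $p(z)\|u\|^2_{L^2}\le\liminf N\int_{\mathcal X}g_N^2p$. Also $\|u\|_\circ\le\liminf\|u_N\|_\circ\le\liminf\|g_N\|_H$. Here we use that $\|\cdot\|_\circ$ is a supremum of pairings with compactly supported functions, since $(-\nabla^2)^{\lceil s\rceil}C_c^\infty$ is dense in the dual space. Hence $u(0)^2\le\Gamma(p(z))$. ∎

## 9. Geometry of Finite Configurations

**Lemma 7.** *If $Z\subset\mathbb R^D$ has at most $M$ points, every $g\in C^\nu$ agrees on $Z$ with some $\tilde g\in H$ satisfying $\|\tilde g\|_H\le C\|g\|_{C^\nu}$.*

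*Proof.* Let $\|g\|_{C^\nu}\le1$ and $t_i=\min(1,\operatorname{dist}(z_i,\{z_1,\dots,z_{i-1}\}))$. Put $g_0=g$ and

$$g_i=g_{i-1}-\chi((\cdot-z_i)/t_i)\,T_{z_i}g_{i-1}.$$

Inductively, $g_{i-1}$ is bounded in $C^\nu$, and its derivatives up to order $m$ vanish at $z_1,\dots,z_{i-1}$. Thus $|\partial^\gamma g_{i-1}(z_i)|\le Ct_i^{\nu-|\gamma|}$. The subtracted term is therefore a bounded combination of functions $t_i^\nu(x^\gamma\chi)((\cdot-z_i)/t_i)$. These are bounded in $H$, and hence in $C^\nu$, by (F1). This closes the induction. Take $\tilde g=g-g_{|Z|}$. ∎

Three consequences will be used. For $\mu$ supported on $Z$,

$$
|\mu(g)|\le C\|\mu\|\|g\|_{C^\nu},\qquad |K_{Z/h}^{-1/2}g_Z|\le C\|g(h\,\cdot)\|_{C^\nu},\qquad K_{Z/h}\succeq cK_Z.\tag{4}
$$

The second is Lemma 7 for $Z/h$. The third follows from it because $\|g(h\,\cdot)\|_{C^\nu}\le C\|g\|_H$.

**Lemma 8.** *Let $\mu$ be supported on $Z\in\mathcal Z_M$. Then*

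$$|\mu(e_\lambda)|\le C\|\mu\|\max_t\ \min(r_\lambda/t,\ t/r_\lambda)^\theta,$$

*where $t$ ranges over $1$ and the distances $|z-z'|>0$ with $z,z'\in Z$ and $z\in\operatorname{supp}e_\lambda$. At most $C$ coefficients are nonzero at each level, and $\sum_\lambda|\mu(e_\lambda)|^{1/2}\le C\|\mu\|^{1/2}$.*

*Proof.* Write $r=r_\lambda$. We have $|\partial^\gamma e_\lambda|\le Cr^{\nu-|\gamma|}$ for $|\gamma|\le m+1$, which is at most $Cr^\theta$ for $|\gamma|\le m$. Consider a pair at distance $t$. The quotient $|\partial^\gamma(e_\lambda-T_{z'}e_\lambda)(z)|/t^{\nu-|\gamma|}$ vanishes unless one of the two points lies in the support. For $t\le r$, it is at most $C(t/r)^{m+1-\nu}$ by Taylor's theorem. For $t\ge r$, it is at most $C(r/t)^{\nu-m}$ by bounding each term.

Now apply (F3) and (4). Each point meets boundedly many supports per level, so the last claim follows by summing at most $M^2+1$ geometric series. ∎

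Write $g^\lambda=g((\cdot-x_\lambda)/r_\lambda)$. Given $B\ge1$, call $g$ *admissible* if it is supported in $\mathbb B(0,B)$ and $\|g\|_{C^\nu}\le B$.

**Lemma 9.** *For every $\epsilon\in(0,1)$ there is $B=B(\epsilon)$ with the following property. Let $\mu$ be supported on $Z\in\mathcal Z_M$, with $\|\mu\|\le\beta^{-1/2}$, $|\mu(e_\lambda)|\ge\epsilon$ and $r=r_\lambda\le1/(4B)$.*

*(a) There are admissible $u_a,v_a$, $0\le a<n$, with $|\det(\mu(u_a^\lambda v_{a'}^\lambda))_{a,a'}|\ge r^{-n\nu}/B$. In particular, $\mathbb B(x_\lambda,Br)$ contains at least $n$ points of $Z$.*

*(b) This ball contains $z,z'\in Z$ with $|z-z'|\ge r/B$.*

*(c) If $m=1$, there are admissible $g_0,g_1$ with*
$$g_0^\lambda(z')-g_0^\lambda(z)=|z'-z|/r,\qquad g_1^\lambda(z)=g_1^\lambda(z')=0,\qquad |\mu(g_1^\lambda)|\ge r^{-\nu}/B.$$

*Proof.* Each assertion persists when $B$ is increased. Put $\tilde\mu(g)=r^\nu\mu(g^\lambda)$. By (F1),

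$$|\tilde\mu(g(\cdot/R))|\le CR^{-\nu}\|g\|_H\qquad(1\le R\le1/r).\tag{5}$$

(a) Suppose the assertion fails along $B\to\infty$, so that $r\to0$. Pass to a subsequence along which $\psi_\lambda=\psi$ is fixed, $\tilde\mu$ converges weakly in $H^*$ to some $\mathcal T$, and each atom of $\tilde\mu$ converges or escapes to infinity. Then $\mathcal T$ is a distribution with finite support, $|\mathcal T(\psi)|\ge\epsilon$, and $\mathcal T$ satisfies (5) for all $R\ge1$. For $|\gamma|\le m$,

$$\mathcal T(x^\gamma)=\lim_{R\to\infty}R^{|\gamma|}\,\mathcal T\big((x^\gamma\chi)(\cdot/R)\big)=0.$$

A nonzero distribution with compact support cannot annihilate all polynomials. Let $q\ge m+1$ be the least degree on which $\mathcal T$ is nonzero. Powers of linear forms span the homogeneous polynomials, so $\mathcal T(\ell^q)\ne0$ for some linear form $\ell$.

For a large fixed $R$, take $u_a=\ell^a\chi(\cdot/R)$ and $v_a=\ell^{q-a}\chi(\cdot/R)$. The matrix $(\tilde\mu(u_av_{a'}))$ converges to $(\mathcal T(\ell^{q+a-a'}))$. This limit is triangular with diagonal $\mathcal T(\ell^q)\neq0$, a contradiction. Finally, the rank of the matrix is at most the number of atoms in the ball.

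(b) For small $r$, the maximum in Lemma 8 cannot come from $t=1$. It therefore comes from a pair with $z\in\operatorname{supp}e_\lambda$ and $C_\epsilon^{-1}\le|z-z'|/r\le C_\epsilon$.

(c) Let $\mathfrak a$ be the affine function that agrees with $\psi_\lambda$ at the two rescaled points and has gradient parallel to $z'-z$. Its coefficients are bounded by $C_\epsilon$. By (5), $|\tilde\mu(\mathfrak a\chi(\cdot/R))|\le C_\epsilon R^{1-\nu}\le\epsilon/2$ for a large $R=R(\epsilon)$. Take

$$g_1=\psi_\lambda-\mathfrak a\chi(\cdot/R),\qquad g_0(x)=\Big\langle x,\frac{z'-z}{|z'-z|}\Big\rangle\chi(x/R),$$

and enlarge $B$. ∎

**Sites.** Let $\Lambda$ be a finite set of indices. Go through those with $r_\lambda\le1/(4B)$ in order of increasing $r_\lambda$, breaking ties by a fixed rule. Keep $\lambda$ if $\mathbb B(x_\lambda,4Br_\lambda)$ misses the balls already kept. The kept indices $\lambda_1,\dots,\lambda_l$ are the *sites*, with centers $\bar x_i$ and scales $r_i$. Every index considered satisfies $|x_\lambda-\bar x_i|\le8Br_\lambda$ for some site $i$.

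Let $R_i$ be the minimum of $1$ and the distances from $\bar x_i$ to the other sites. Then $R_i\ge4Br_i$. Define

$$
\mathcal E(\Lambda)=\sum_{i=1}^l\log\frac{\sqrt{R_i}}{r_i}\ \ge0,\qquad \tau(Z)=\log\frac1{\max(h,\operatorname{sep}Z)}\in[0,L].
$$

**Lemma 10.** *(a) $\Delta(Z)\ge\nu_1\tau(Z)-C$.*

*(b) Let $\mu$ be supported on $Z$ with $\|\mu\|\le\beta^{-1/2}$. Suppose that $|\mu(e_\lambda)|\ge\epsilon$ and $r_\lambda\ge\epsilon h$ for all $\lambda\in\Lambda$. Then $l\le b$ and $\Delta(Z)\ge\kappa\,\mathcal E(\Lambda)-C_\epsilon$.*

*Proof.* Let $P=K_{Z/h}^{1/2}K_Z^{-1/2}$. Its singular values have product $e^{\Delta}$, and by (4) they are all at least $c$. So the product of any number of the largest ones is at most $Ce^\Delta$.

(a) Take the closest pair, at distance $t\le1$, and let $w$ be the weights of $\delta_z-\delta_{z'}$. By (F1), $w^TK_Zw\le Ct^{2\nu_1}$ and $w^TK_{Z/h}w\ge c\min(1,t/h)^{2\nu_1}$. Thus $\|P\|\ge ce^{\nu_1\tau}$. If there is no such pair, then $\tau=0$.

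(b) The balls of the sites are disjoint and contain at least $n$ points each, so $l\le b$. Write $g^\flat=K_{Z/h}^{-1/2}g_Z$. If $g$ is admissible and $\lambda\in\Lambda$, then (4) gives $|(g^\lambda)^\flat|\le C_\epsilon$.

*Case $m\neq1$.* If $\mu$ has weights $w$, then

$$\mu(gg')=(g^\flat)^TP\,V\,P^Tg'^{\,\flat},\qquad V=K_Z^{1/2}\operatorname{diag}(w)K_Z^{1/2}.$$

Since $H$ is an algebra, $\|V\|\le C\|\mu\|$. Form the $nl\times nl$ matrix of the numbers $\mu(u_a^{\lambda_i}v_{a'}^{\lambda_{i'}})$, using the functions from Lemma 9(a) at each site. By the product inequality for singular values, its determinant is at most $C_\epsilon e^{2\Delta}$ in absolute value. The matrix is block diagonal, so this absolute value is at least $B^{-l}\prod_ir_i^{-n\nu}$. Since $\kappa=n\nu/2$ and $R_i\le1$, the claim follows.

*Case $m=1$.* Let $z_i,z_i'$ be the pair at site $i$, and let $\chi_i=\chi(2(\cdot-\bar x_i)/R_i)$. This function equals $1$ on $\mathbb B(\bar x_i,Br_i)$ and vanishes on the corresponding balls of the other sites. Consider the $2l$ functionals

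$$
g\mapsto\frac{g(z_i')-g(z_i)}{|z_i'-z_i|},\qquad g\mapsto R_i^{\nu-1}\mu\big(\chi_i\,(g-g(z_i))\big).
$$

They are supported on $Z$. Their norms are bounded, by (4) and the estimate $\|\chi_i(g-g(z_i))\|_{C^\nu}\le CR_i^{1-\nu}\|g\|_{C^\nu}$.

A functional with weights $w'$ sends $g$ to $(K_Z^{1/2}w')^TP^Tg^\flat$. Hence the matrix of these functionals against the functions $g_0^{\lambda_i},g_1^{\lambda_i}$ has determinant at most $C_\epsilon e^\Delta$ in absolute value. It is block diagonal with triangular $2\times2$ blocks, so this absolute value is at least $B^{-l}\prod_ir_i^{-1-\nu}R_i^{\nu-1}$. Since $\kappa=1+\nu$ and $\nu-1\le\kappa/2$, the claim follows. ∎

## 10. Collapse and Convergence Results

**Lemma 11.** *For all $\delta,\eta>0$ there are $\epsilon$ and $C'$ such that, for large $N$, the following holds with probability at least $1-\delta$ given the inputs. For every $Z\in\mathcal Z_M$ there are $\mu$ and $\Lambda$ as in Lemma 10(b) with*

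$$F_N(Z)\le2D\,\mathcal E(\Lambda)+\eta\,\tau(Z)+C'.$$

*Proof.* In this proof, $C$ does not depend on $\epsilon$. Write $\tau=\tau(Z)$. There is $\mu$ supported on $Z$ with $\beta\|\mu\|^2+\alpha W(\mu)=1$ and $\mu(\bar f)^2=F_N(Z)$. It satisfies $\|\mu\|\le\beta^{-1/2}$ and $W(\mu)\le1$. Let

$$\Lambda=\{\lambda:\ |\mu(e_\lambda)|\ge\epsilon,\ r_\lambda\ge\epsilon e^{-\tau}\},\qquad \mu_\Lambda=\sum_{\lambda\in\Lambda}\mu(e_\lambda)e_\lambda^*.$$

By Lemma 8, $|\Lambda|\le C_\epsilon$. By Lemma 10, $\mathcal E(\Lambda)\le M\tau+C_\epsilon$.

*Step 1: the remaining coefficients.* Put $\pi_\lambda=(1+j_\lambda/(1+\tau))^{1/2}$. We claim that, for large $N$,

$$\sum_{\lambda\notin\Lambda}|\mu(e_\lambda)|\,\omega_\lambda\pi_\lambda\le C\epsilon^{\theta/2}.\tag{6}$$

- The indices with $r_\lambda\ge\epsilon e^{-\tau}$ have coefficients below $\epsilon$. By Lemma 8, they contribute at most $C\sqrt{\epsilon(1+\log(1/\epsilon))}$.
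- Suppose $r_\lambda<\epsilon e^{-\tau}$ and $\tau<L$. All distances in $Z$ are then at least $e^{-\tau}$, so $|\mu(e_\lambda)|\le C(r_\lambda e^\tau)^\theta$. Also $\pi_\lambda\le C(r_\lambda e^\tau)^{-\theta/2}$. These terms sum to at most $C\epsilon^{\theta/2}$.
- Suppose $r_\lambda<\epsilon e^{-\tau}$ and $\tau=L$. Then $\omega_\lambda\pi_\lambda\le C\epsilon^s+o(1)$ uniformly. To see this, use the second bound of Lemma 5(b) when $r_\lambda\ge N^{-2/\nu}$, and the third bound otherwise. Finally, $\sum_\lambda|\mu(e_\lambda)|\le C$.

This proves (6).

At most $C2^{jD}$ wavelets of level $j$ meet $\mathcal X$. By Lemma 5 and a union bound, there is $A=A(\delta)\ge1$ such that, with probability at least $1-\delta/2$, all of them satisfy $|e_\lambda^*(\bar f)|\le A\omega_\lambda\sqrt{1+j_\lambda}$. On this event, (6) gives

$$|(\mu-\mu_\Lambda)(\bar f)|\le CA\epsilon^{\theta/2}\sqrt{1+\tau}.$$

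Since $W^{1/2}$ is a seminorm, (6) also gives $W(\mu_\Lambda)^{1/2}\le1+C\epsilon^{\theta/2}$.

For each deterministic finite $\Lambda$, Lemma 5(c) provides a chi-square variable $\mathcal Q_\Lambda$, with at most $|\Lambda|$ degrees of freedom, such that $\mu'(\bar f)^2\le\mathcal Q_\Lambda W(\mu')$ for all $\mu'\in\operatorname{span}\{e^*_\lambda:\lambda\in\Lambda\}$. Therefore

$$F_N(Z)\le(1+C\epsilon^{\theta/2})\,\mathcal Q_\Lambda+CA^2\epsilon^{\theta/2}(1+\tau).\tag{7}$$

*Step 2: counting.* Fix integers $t\ge0$ and $0\le J\le Mt+C_\epsilon$. Consider the sets $\Lambda$ of at most $C_\epsilon$ wavelets meeting $\mathcal X$, with all scales at least $\epsilon e^{-t}$ and $\mathcal E(\Lambda)\le J$. We claim that there are at most $C_\epsilon(1+t)^{C_\epsilon}e^{DJ}$ such sets.

The polynomial factor accounts for the levels and types of the wavelets, the choice of sites, their nearest neighbors, and the dyadic ranges of the $R_i$. Now place the sites one at a time, in increasing or decreasing order of their labels. A site has at most $Cr_i^{-D}$ positions. It has at most $C(R_i/r_i)^D$ positions if its nearest neighbor has already been placed. In one of the two orders, the sites of the latter kind account for at least half of $\sum_i\log(1/R_i)$. This gives at most $C_\epsilon e^{DJ}$ placements. Every other index has $C_\epsilon$ possible positions, since either its scale exceeds $1/(4B)$ or it lies within $8Br_\lambda$ of a site.

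*Step 3: the union bound.* We have $\mathbb P(\mathcal Q_\Lambda>x)\le C_\epsilon e^{-x/(2+\epsilon)}$. Summing over $\Lambda$, $J$ and $t$ shows that, with probability at least $1-\delta/2$, all these sets satisfy

$$\mathcal Q_\Lambda\le(2+\epsilon)(DJ+\epsilon t)+C_{\epsilon,\delta}.$$

Take $t=\lceil\tau\rceil$ and $J=\lceil\mathcal E(\Lambda)\rceil$ in (7). This yields

$$F_N(Z)\le2D\mathcal E(\Lambda)+CA^2\epsilon^{\theta/2}\tau+C_{\epsilon,\delta}.$$

Choose $\epsilon$ so that $CA^2\epsilon^{\theta/2}\le\eta$. ∎

**Lemma 12.** *If $D>\kappa$ and $b\ge1$, there is a random $Z\in\mathcal Z_M$ with $F_N(Z)\ge(2bD-o_P(1))L$ and $\Delta(Z)\le(b\kappa+o(1))L$.*

*Proof.* Let $r=hL$. For $m\le1$, put $\varphi(t)=(rt,0,\dots,0)$. For $m\ge2$, noting that $D>\kappa>m$, put

$$
\varphi(t)=r\,(t,\ \zeta t^2,\ \dots,\ \zeta^{m-1}t^m,\ 0,\dots,0),\qquad \zeta=r^{(\nu-2)/(m-1)}/L .
$$

The group at $x$ is $\{x+\varphi(t):t=0,\dots,m+1\}$. It carries the functional

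$$\mu_x=r^{-\nu}\sum_{t=0}^{m+1}(-1)^t\binom{m+1}t\delta_{x+\varphi(t)}.$$

*Moments.* The functional $\mu_x$ annihilates polynomials in $t$ of degree at most $m$. A monomial centered at $x$, of degree $a\le m$, can therefore survive only if $a\ge2$ and its degree in $t$ is at least $m+1$. Its moment is then $O(r^{a-\nu}\zeta^{m+1-a})$. The exponent of $r$ in this bound is zero at $a=2$ and increases with $a$. So all moments of order at most $m$ are $O(1/L)$.

*Correlations.* It follows that $\mu_x^\circ(g)=\mu_x(g-T_xg)$ satisfies $\|\mu_x-\mu_x^\circ\|=O(1/L)$. Taylor's theorem gives $\|\mu_x^\circ\|\le C$, and testing against $r^\nu\chi((\cdot-x)/r)$ gives $\|\mu_x\|\ge c$. For $|x-x'|\ge rL$, Taylor's theorem in both arguments and (F1) give

$$|\langle\mu_x^\circ,\mu_{x'}^\circ\rangle|\le C(r/|x-x'|)^{2(m+1-\nu)}=o(1).$$

By Lemma 5(a), $\Sigma(\mu_x)\le C(h/r)^{2\nu}=o(1)$. Hence, by Lemma 5(c), the Gaussian variables $Y_x=\mu_x(\bar f)/\|\mu_x\|$ on a grid of spacing $rL$ have variances $1-o(1)$ and correlations $o(1)$, uniformly.

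*Fit.* Fix $M$ disjoint closed cubes in the interior of $\mathcal X$. Each contains $e^{(D-o(1))L}$ grid points. By the Sudakov–Fernique inequality and Gaussian concentration, the maximum of $Y_x$ in each cube is at least $(1-o_P(1))\sqrt{2DL}$.

Place a group at the maximizer in each of the first $b$ cubes. Place the remaining $M-bn$ points at the centers of other cubes. The sum $\mu$ of the $b$ normalized functionals has $\|\mu\|^2=b+o(1)$. Since $G_Z\preceq K_Z$,

$$F_N(Z)\ge\mu(\bar f)^2/\|\mu\|^2\ge(2bD-o_P(1))L.$$

*Cost.* Hadamard's inequality gives $|K_{Z/h}|\le C$. For any $M$ functions of bounded $H$ norm, $|K_Z|^{1/2}\ge c\,|\det(g_a(z_i))|$.

For the group at $x$, use the functions $1,(\cdot-x)_1,\dots,(\cdot-x)_m$, each multiplied by a fixed cutoff around its cube, together with $r^\nu\chi((\cdot-x)/r)$. For a single point, use the cutoff of its cube. The evaluation matrix is block diagonal. By the Vandermonde formula, the block of a group has determinant of order

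$$r^{m+\nu}\zeta^{m(m-1)/2}=r^\kappa L^{-m(m-1)/2},$$

where the factor involving $\zeta$ is absent for $m\le1$. Thus $\Delta(Z)\le b\kappa L+O(\log L)$. ∎

**Proof of Theorem 2.** For fixed $Z_0$, we have $\Delta(Z_0)=O(1)$. Also $F_N(Z_0)$ has conditional mean at most $M$, because $\operatorname{Cov}\bar f_{Z_0}\preceq K_{Z_0}-\Sigma_{Z_0}\preceq G_{Z_0}$. By (3), $J_N(Z_0)=2\nu ML+O_P(1)$.

Combine (3) with Lemmas 10(b) and 11. With probability at least $1-\delta-o(1)$, every $Z$ satisfies

$$
J_N(Z)-2\nu ML\le2(D-\kappa)\,\mathcal E(\Lambda)+\eta L+C',\qquad 0\le\mathcal E(\Lambda)\le bL+C'.\tag{8}
$$

Here $\delta$ and $\eta$ are arbitrary. Lemma 12 gives the matching lower bound when $D>\kappa$ and $b\ge1$, and $Z_0$ gives it otherwise. Hence

$$\sup J_N-J_N(Z_0)=\big(2b(D-\kappa)_++o_P(1)\big)L.$$

Lemma 1 now gives the stated limit.

Let $D>\kappa$ and $b\ge1$, and fix $\eta'\in(0,1/4)$. Apply (8) to $\hat Z_N$ with $\eta$ small enough. With probability at least $1-\delta-o(1)$,

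$$\sum_{i=1}^l\Big(\log\frac1{r_i}-\frac12\log\frac1{R_i}\Big)\ge(b-\eta')L.$$

Since $l\le b$, $r_i\ge\epsilon h$ and $R_i\le1$, this forces $l=b$, $r_i\le C'h^{1-\eta'}$ and $R_i\ge h^{2\eta'}/C'$.

At each site, choose $n$ points of $\hat Z_N$ in $\mathbb B(\bar x_i,Br_i)$, including the pair from Lemma 9(b). Their diameter lies in $[r_i/B,2Br_i]$, and their distance to the other groups is at least $R_i/2$. Since $\eta'$ and $\delta$ are arbitrary, the theorem follows. ∎

**Proof of Theorem 3.** If $D<\kappa$, a convex combination of the two parts of Lemma 10 gives

$$\Delta\ge D\mathcal E+(1-D/\kappa)\nu_1\tau-C_\epsilon.$$

If $M<n$, there are no sites, so $\mathcal E=0$ and Lemma 10(a) applies. In both cases, take $\eta$ small in Lemma 11. With probability at least $1-\delta-o(1)$,

$$J_N(Z)-2\nu ML\le C_\delta-c\,\tau(Z)\qquad\text{for all }Z\in\mathcal Z_M.\tag{9}$$

Put $\tilde J_N=J_N-2\nu ML+M\log\Gamma(1)-\frac\beta\alpha M\log\beta$. By Lemma 5, $\bar f\to f$ in probability and $\Sigma\to0$, both uniformly. Lemmas 1 and 6 then give two facts:

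1. For every $t>0$, $\sup_{\operatorname{sep}Z\ge t}(\tilde J_N-\Phi)(Z)\le o_P(1)$.
2. For every fixed interior $Z$, $\tilde J_N(Z)\to\Phi(Z)$ in probability.

Apply (9) and the second fact to finite subsets of a countable dense set of interior configurations, and use the continuity of $\Phi$. With probability at least $1-\delta$,

$$\Phi(Z)\le C'_\delta-c\log(1/\operatorname{sep}Z)\qquad\text{for all }Z\in\mathcal Z_M.$$

So, almost surely, $\Phi$ has compact superlevel sets and attains its maximum.

The second fact also gives $\sup\tilde J_N\ge\max\Phi-o_P(1)$. By (9), $\tau(\hat Z_N)=O_P(1)$, which is the separation claim. The first fact now yields $\Phi(\hat Z_N)\ge\max\Phi-o_P(1)$. Continuity and compactness of the superlevel sets give the convergence. ∎

**Proof of Corollary 4.** Write $Z=\hat Z_N$ and $Z'=Z_N'=\{z_i\}$. Let $z_i'$ be the partner of $z_i$, and put $t_i=|z_i-z_i'|$. By Theorem 2, for any small $\eta>0$ we may assume $t_i\le h^{1-\eta}$ and $\operatorname{sep}Z'\ge h^\eta$. Interpolating with disjoint bumps gives $\|K_{Z'}^{-1}\|\le Ch^{-2\nu\eta}$. Hence

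$$\|I_{Z'}g\|_\infty\le Ch^{-2\nu\eta}\max_i|g(z_i)|.\tag{10}$$

Let $v\in\operatorname{span}\{k(\cdot-z):z\in Z\}$ vanish on $Z'$, with $\|v\|_H\le1$. Write $v=v_1+v_2$, where $v_1$ lies in the span belonging to $Z'$ and

$$v_2=\sum_ia_i\,t_i^{-\nu}\big(k(\cdot-z_i')-k(\cdot-z_i)\big).$$

Testing $v$ against $t_i^\nu\chi((\cdot-z_i')/t_i)$ gives $|a_i|\le C$. By (F1),

$$\|v_2\|_\infty\le C\max_it_i^{\min(2\nu,1)-\nu}.$$

Since $v_1=-I_{Z'}v_2$, (10) gives $\|v\|_\infty\le Ch^c$ once $\eta$ is small. The kernel $Q_Z-Q_{Z'}$ is the reproducing kernel of the space of such $v$, so it tends to zero uniformly.

By Lemmas 1 and 11, $\|\hat f\|_H^2\le F_N(Z)/\beta=O_P(L)$. Taking $v$ proportional to $\hat f-I_{Z'}\hat f$ shows that this difference tends to zero uniformly. Next,

$$\hat f_Z-\bar f_Z=\alpha\Sigma_ZG_Z^{-1}\bar f_Z.$$

Its entries are at most $Ch^\nu F_N(Z)^{1/2}$, by the Cauchy–Schwarz inequality and $\Sigma_Z\preceq G_Z/\beta$. With Lemma 5(c), this gives $\max_i|\hat f(z_i)-f(z_i)|=O_P(h^\nu\sqrt L)$. By (10), $I_{Z'}(\hat f-f)\to0$ uniformly, which completes the proof. ∎
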